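# Entropy Search Stalls under Marginal Estimates of Gaussian Probability of Maximality

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy Search selects the query that most reduces the expected entropy of the *probability of maximality* (PoM). LITE makes this affordable by estimating PoM from marginal means and variances alone. We ask whether the resulting search still finds the maximizer. In general it does not, and no better marginal estimator can help. On large domains, every marginal estimator whose total variation error on independent Gaussians is at most a constant below $1/2$ admits a prior under which Entropy Search repeats one uninformative query forever. This holds for every finite lookahead, and the constant $1/2$ is sharp. F-LITE fails even without correlation. It is inconsistent under the standard Gaussian prior, and after adding sublinear forced exploration its error exponent can still trail round-robin sampling by a factor proportional to the domain size. Finally, we give a closed-form marginal objective that is consistent under arbitrary covariance and attains the optimal exponent for nonsingular priors.

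## 1 INTRODUCTION

Information-theoretic Bayesian optimization treats the search for a maximizer as an experimental design problem. Its basic algorithm, Entropy Search (Villemonteix et al. 2009; Hennig and Schuler 2012), scores each query by the expected decrease in the entropy of PoM. With exact PoM, this score is a mutual information. It is never negative, and the argument of Russo and Van Roy (2016) shows that some query has a positive score until the maximizer is known.

Exact PoM is expensive, and Entropy Search needs it for every hypothetical observation. Menet et al. (2025) therefore substitute their almost-linear-time estimator LITE, and report faster and better optimization. They assess LITE by its accuracy at individual posteriors. A search, however, acts on *differences* between the estimates at neighboring posteriors. Does accuracy make these differences safe to act on?

Consider an experiment with three arms. A control has known reward $0$, two variants have independent standard Gaussian rewards, and observations have unit noise. The fast variant F-LITE estimates PoM as $(0,\frac12,\frac12)$. A disappointing observation of a variant brings the control back into contention, so querying a variant *raises* the expected estimated entropy, by at least $0.028$. Querying the control changes nothing. Entropy Search therefore queries the control forever.

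Negative values have been noticed for particular approximations of information gain (Takeno et al. 2022), and sufficient conditions for consistency are known (Bect et al. 2019). We show that here the failure is forced by accuracy itself. Our contributions are as follows:

- We prove that no marginal PoM estimator can be both accurate under independence and safe for Entropy Search. The threshold is a total variation error of exactly $1/2$.
- We show that F-LITE stalls even under an i.i.d. prior, and that forced exploration leaves a loss of order $|\mathcal X|$ in the convergence rate.
- We give a safe marginal objective that costs $O(|\mathcal X|)$ per candidate and converges at the optimal rate for nonsingular priors.

## 2 PRELIMINARIES

Let $\mathcal X$ be a set of $n\ge3$ arms. A *belief* $b=\mathcal N(\mu,\Sigma)$ describes the reward vector $F$, and $\sigma_x^2:=\Sigma_{xx}$. We write $\Phi$ for the standard Gaussian CDF and $H$ for entropy in nats.

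**Assumption 1.** *No two entries of $F$ are almost surely equal, and at most one is deterministic.*

The maximizer $X^*$ is then unique, and PoM is $p_x:=\mathbb P[X^*=x]$. A query of arm $a$ returns $F_a$ plus independent standard Gaussian noise. The next belief $b'$ is given by
$$\mu'=\mu+c^aZ,\qquad \Sigma'=\Sigma-c^a(c^a)^\top,\qquad c^a_x:=\frac{\Sigma_{xa}}{\sqrt{1+\sigma_a^2}},\tag{1}$$
where $Z\sim\mathcal N(0,1)$. We write $\mathbb E_a$ for the expectation over $Z$. Positive variances remain positive under this update.

**Marginal estimators.** Let $\mathcal M$ be the set of pairs $(\mu,\sigma)$ with at most one $\sigma_x=0$. A *marginal estimator* is a measurable map from $\mathcal M$ to distributions on $\mathcal X$. LITE is derived in two steps, each of which produces one.

The first step replaces $p$ by $\tilde p$, the PoM of $\tilde F\sim\mathcal N(\mu,\mathrm{diag}(\sigma^2))$. For F-LITE, the second step replaces $\tilde p$ by
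$$q_x:=\Phi\Big(\frac{\mu_x-\kappa^*}{\sigma_x}\Big),\qquad\text{where }\kappa^*\text{ solves }\sum_xq_x=1.\tag{2}$$
If an arm $o$ has $\sigma_o=0$, we use the continuous extension (Lemma 1). It sets $\kappa^*=\max(\mu_o,\kappa_{-o})$, where $\kappa_{-o}$ normalizes the other arms, and gives $o$ the remaining mass.

**Entropy Search.** Given a measurable entropy estimate $h:\mathcal M\to[0,\ln n]$, such as $h=H[q]$, Entropy Search queries an arm of largest *gain*
$$G_a:=h(b)-\mathbb E_a[h(b')].$$
More generally, let $V_0:=h$ and $V_{j+1}(b):=\min_a\mathbb E_a[V_j(b')]$. With *lookahead* $L$, the search queries a minimizer of $\mathbb E_a[V_{L-1}(b')]$. The default is $L=1$. Expectations are exact, and ties may be broken arbitrarily.

**Performance.** A search is *consistent* if the posterior PoM of $X^*$ tends to $1$ almost surely when $F$ is drawn from the prior. For a fixed reward vector $f$ with unique maximizer $1$, its *error exponent* is
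$$\Gamma:=\liminf_{t\to\infty}-\tfrac1t\ln(1-p_1),$$
where $p$ is the exact PoM after $t$ queries. The optimal exponent is (Glynn and Juneja 2004; Russo 2020)
$$\Gamma^*(f):=\max_{\omega}\min_{x\ne1}\frac{(f_1-f_x)^2}{2(1/\omega_1+1/\omega_x)},\tag{3}$$
where $\omega$ ranges over distributions on $\mathcal X$.

## 3 ENTROPY SEARCH WITH MARGINAL POM ESTIMATES

Each of the two steps behind LITE is enough to break Entropy Search. All proofs are in Appendix A.

**First step: discarding the covariance.** Call $h$ *$\eta$-accurate* if $|h-H[\tilde p]|\le\eta\ln n$ on $\mathcal M$. This asks for accuracy only on independent Gaussians. The constant guess $\frac12\ln n$ is already $\frac12$-accurate, and any fixed improvement on it causes a stall.

**Proposition 1.** *For all $\eta\in[0,1/2)$ and $\epsilon>0$ there is $n_0$ such that the following holds for every $n\ge n_0$, every $\eta$-accurate $h$ and every lookahead $L$.*

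*(a) There is a prior satisfying Assumption 1, with $\max_xp_x<\epsilon$, under which Entropy Search forever queries an arm of known reward.*

*(b) If $h$ is continuous, there is a nonsingular prior under which, with probability at least $1-\epsilon$, Entropy Search forever queries a single arm and every posterior has $\max_xp_x<\epsilon$.*

The construction uses near-copies of an unlikely contender. Treated as independent, they seem almost sure to contain the winner. Observations usually eliminate them all and expose a much larger group of nearly tied arms. The estimated entropy thus rises as the search learns, and a search that refuses expected increases must stop on the way.

The next result translates the condition on $h$ into total variation distance and shows that it is sharp.

**Proposition 2.** *(a) If a marginal estimator $\hat p$ has $d_{TV}(\hat p,\tilde p)\le\tau$ on $\mathcal M$, then $H[\hat p]$ is $(\tau+\ln2/\ln n)$-accurate.*

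*(b) F-LITE satisfies $d_{TV}(q,\tilde p)\le1/e$ on $\mathcal M$.*

*(c) For every $n\ge3$, some marginal estimator with $d_{TV}(\hat p,\tilde p)\le1/2$ makes Entropy Search consistent under every prior satisfying Assumption 1.*

Proposition 1 therefore applies to F-LITE, to exact evaluation of $\tilde p$, and to any future estimator whose error stays below a constant smaller than $1/2$.

**Second step: using a single threshold.** Under an independent prior, the first step is exact. F-LITE fails there too.

**Proposition 3.** *Run Entropy Search with F-LITE.*

*(a) Under $\mathcal N(0,\mathrm{diag}(\zeta,1,1))$, it queries the first arm forever with probability tending to $1$ as $\zeta\to0$. At $\zeta=0$ it does so surely, and the other arms have gain at most $\frac12\ln2-\frac38<-0.028$.*

*(b) Under $\mathcal N(0,I_n)$, for every $n\ge3$, with positive probability two arms are never queried. In particular, the search is inconsistent.*

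Two remedies suggest themselves: explore whenever no gain is positive, or force a vanishing fraction of exploratory queries. Neither restores efficiency. Call a round *exceptional* if some F-LITE gain is positive but the queried arm does not maximize the gain.

**Proposition 4.** *Let the prior be $\mathcal N(0,I_n)$ and let $f=(1,0,\dots,0)$. Every search with $o(t)$ exceptional rounds up to time $t$ satisfies, almost surely,*
$$\Gamma\le\frac{1250}{(n-1)^2}.$$

Round-robin sampling has exponent $1/(4n)$ on this instance. Intuitively, querying a challenger that holds a share $w$ of the residual mass gains only order $w^2$, because the first-order effect averages out. With many equal challengers, almost all queries go to the leader. We have not optimized the constant.

### 3.1 A Safe Marginal Objective

Marginals can guide a search well, provided that we stop using them to estimate entropy. Fix a leader $y\in\arg\max_x\mu_x$ and $\alpha\in(0,1/2]$. For $x\ne y$, define the *overlap*
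$$u_x:=\exp\Big(-\frac{\alpha\Delta_x^2}{2s_x}\Big),\qquad \Delta_x:=\mu_y-\mu_x,\qquad s_x:=\sigma_x^2+\sigma_y^2.$$
A query of $a$ lowers $s_x$ by $r_x:=(c_x^a)^2+(c_y^a)^2$, to $s_x':=s_x-r_x$. It perturbs $\Delta_x$ by a centered Gaussian of variance $v_x:=(c_x^a-c_y^a)^2$. With $y$ held fixed, Gaussian integration gives
$$\mathbb E_a[u_x']=\sqrt{\frac{s_x'}{s_x'+\alpha v_x}}\,\exp\Big(-\frac{\alpha\Delta_x^2}{2(s_x'+\alpha v_x)}\Big).\tag{4}$$
Since $v_x\le2r_x$, we have $s_x'+\alpha v_x\le s_x$. Hence $\mathbb E_a[u_x']\le u_x$ *for every covariance matrix*.

After $t$ queries, *Overlap Search* sets $\alpha_t:=\frac12(t+1)^{-2/3}$ and queries a minimizer of $\sum_{x\ne y}\mathbb E_a[u_x']$. Scoring a candidate takes $O(n)$ operations, with no binary search and no sampled observations. It uses one covariance column, which LITE also needs for the update (1).

**Proposition 5.** *Overlap Search is consistent under every prior satisfying Assumption 1. If the prior is nonsingular, then $\Gamma=\Gamma^*(f)$ almost surely for every $f$ with a unique maximizer.*

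## 4 LANDSCAPE OF UNCERTAINTY REDUCTION

**Supermartingale objectives.** DeGroot (1962) required a measure of uncertainty to decrease on average under every experiment. Bect et al. (2019) built a general consistency theory on this property, which permits optimization errors that vanish over time. Our proof of Proposition 1 uses the same idea in reverse: a search that never stalled would produce a supermartingale, and accuracy rules one out.

**Approximate information gain.** Takeno et al. (2022) construct negative values for an approximation in constrained max-value entropy search. Nguyen et al. (2022) identify incompatible distributions within max-value entropy search, and a recent preprint (arXiv:2612.33921) studies negative approximations under censoring. These works concern specific approximations. We know of no earlier impossibility result for a whole class of PoM estimators.

**Failures of greedy rules.** Expected improvement is inconsistent on particular functions (Yarotsky 2013), which are negligible under the prior (Bect et al. 2019). It also oversamples the leader (Ryzhov 2016; Russo 2020). The stalls in Propositions 1 and 3 occur with rewards drawn from the prior, and Proposition 1 is not caused by myopia.

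**The normalizing threshold.** The threshold in (2) also appears for maximally dependent random variables (Lai and Robbins 1976) and in the marginal distribution model of choice (Natarajan et al. 2009). Proposition 2(b) uses the standard $1-1/e$ calculation behind correlation gaps (Agrawal et al. 2012).

**Optimal allocation.** Rules attaining the allocation in (3) are known (Garivier and Kaufmann 2016; Russo 2020; Qin and You 2023). Our rate argument for Overlap Search follows the game and Frank–Wolfe viewpoints of Degenne et al. (2019) and Wang et al. (2021). What Proposition 5 adds is that this rate is compatible with a marginal objective that no query can increase on average.

## 5 FUTURE WORK

**Sampled gains and typical priors.** Our results are theoretical and use exact expectations. They do not contradict the experiment of Menet et al. (2025), which runs for 50 steps with five sampled observations per candidate. Sampling noise can free a stalled search, although the effect fades with precision. If the informative arms in Proposition 1(a) have gain at most $-c$, Hoeffding's inequality bounds the escape probability per round by $n\exp(-2Sc^2/\ln^2n)$ for $S$ samples per candidate. How often stalls arise for common kernels remains open.

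**Other estimators and scores.** Proposition 1 says that A-LITE must be inaccurate on some independent Gaussians or else stall, and we have not determined which. Our results also leave open estimators that read part of the covariance, and scores such as $H[\mathbb E_aq']-\mathbb E_aH[q']$, which are nonnegative by construction.

## 6 CONCLUSION

Estimating PoM and guiding a search are conflicting goals for a marginal estimator. On large domains, any uniform total variation guarantee below $1/2$ forces Entropy Search to stall under some prior. For F-LITE, both stalls and slow convergence occur already under an i.i.d. prior. Replacing entropy by overlap keeps the linear cost per candidate and removes both failures.

## A PROOFS

Let $H_2$ be the binary entropy. For any distribution $q$, any arm $y$ and $Q:=1-q_y$,
$$H_2(Q)\le H[q]\le H_2(Q)+Q\ln n.\tag{5}$$
For $W\sim\mathcal N(\Delta,v)$ and $s>0$,
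$$\mathbb E\,e^{-W^2/(2s)}=\sqrt{s/(s+v)}\;e^{-\Delta^2/(2(s+v))}.\tag{6}$$

### A.1 Propositions

#### Proof of Proposition 1

*Construction.* Fix $0<\gamma<\min\{\epsilon/2,(1-2\eta)/9\}$, and set
$$m_0:=\Phi^{-1}(\gamma^2),\qquad R:=|m_0|+\gamma^{-1/2}.$$
Choose $k$ with $(1-\gamma^2)^k\le\gamma$. Then choose $\rho\in(0,\gamma/3]$ with $k\Phi(-1/\rho)\le\gamma$.

Let $M:=n-k-1$, and let $y_1,\dots,y_M$ be an equally spaced grid on $[-\sqrt M,\sqrt M]$. All rewards are functions of one scalar $\theta\sim\mathcal N(m,s^2)$ and a small $\delta>0$:

- the known arm $o$ has reward $-1$;
- $k$ *steep* arms have rewards $\theta-i\delta$, for $i=1,\dots,k$;
- $M$ *flat* arms have rewards $\delta\theta+\delta^2(y_j\theta-y_j^2/2)$.

For small $\delta$ these affine functions are distinct, and all slopes except that of $o$ lie in $[\delta/2,1]$. So Assumption 1 holds. Beliefs are indexed by $(m,s)$, and a query adds the squared slope of its arm to $s^{-2}$. Define the compact sets
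$$\begin{aligned}\mathcal R&:=\{(m,s):\rho^2\le s\le1,\ m\ge-R,\ \Phi(m/s)\le\gamma\},\\ \mathcal T&:=\{(m,s):\rho^2/\sqrt{1+L}\le s\le\rho^2,\ -R\le m\le-\rho\}.\end{aligned}$$

The best flat arm is the one whose $y_j$ is nearest to $\theta$. Choose $n_0$ so that for $n\ge n_0$ each grid point is nearest with probability at most $\gamma$, uniformly on $\mathcal R$. Require also that $\ln(2k)\le\gamma\ln n$ and $\ln M\ge(1-\gamma)\ln n$. These conditions do not involve $h$ or $L$. Now fix $n\ge n_0$ and let $\delta\to0$.

*Exact PoM.* For fixed $\theta\ne0$ and small $\delta$, the winner is steep if $\theta>0$ and flat if $\theta<0$. The densities of $\theta$ over $\mathcal R$ have a common integrable bound. Hence $\max_xp_x\le\gamma+o(1)<\epsilon$, uniformly on $\mathcal R$.

*Independent PoM.* Under $\tilde F$, the steep rewards and the flat rewards divided by $\delta$ converge jointly to i.i.d. $\mathcal N(m,s^2)$ variables. In the limit, a flat arm wins exactly when all steep rewards are negative, and $o$ never wins. Thus the flat arms share the mass
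$$\beta:=(1-\Phi(m/s))^k$$
equally, and the steep arms share the rest. The same holds along any convergent sequence of $(m,s)$ with positive limiting $s$, so convergence is uniform on compact sets.

The limiting entropy lies between $\beta\ln M$ and $\beta\ln M+\ln(2k)$. Moreover, $\beta\le\gamma$ at $(m_0,1)$ and $\beta\ge1-\gamma$ on $\mathcal T$. For a sufficiently small $\delta$, now fixed, accuracy gives
$$h(m_0,1)\le(\eta+3\gamma)\ln n,\qquad h\ge(1-\eta-3\gamma)\ln n\ \text{ on }\mathcal T.\tag{7}$$

*Existence of a trap.* Call $b$ a *trap* if $\mathbb E_a[V_{L-1}(b')]>h(b)$ for all $a\ne o$. Suppose that $\mathcal R$ contains no trap.

Start at $(m_0,1)\in\mathcal R$ and proceed in blocks of $L$ queries. Each block begins with the first arm $a\ne o$ satisfying $\mathbb E_a[V_{L-1}(b')]\le h(b)$, and continues with the optimal $(L-1)$-step plan. Observed at the ends of blocks, $h$ is a supermartingale.

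Stop at the first block end outside $\mathcal R$, and call the belief there $(\bar m,\bar s)$. Each block adds between $\delta^2/4$ and $L$ to $s^{-2}$. So the stopping time is bounded, and $\bar s\ge\rho^2/\sqrt{1+L}$.

Since $\mathbb E\,\Phi(\bar m/\bar s)=\mathbb P[\theta>0]=\gamma^2$ and $\mathbb E(\bar m-m_0)^2\le1$, the inequalities of Markov and Chebyshev give
$$\mathbb P[\Phi(\bar m/\bar s)>\gamma]\le\gamma,\qquad \mathbb P[\bar m<-R]\le\gamma.$$
Furthermore,
$$\mathbb P[\bar s<\rho^2,\,|\bar m|<\rho]\le\mathbb P[|\theta|<2\rho]+\mathbb P[\bar s<\rho^2,\,|\theta-\bar m|>\rho]\le2\rho+\rho^2\le\gamma.$$
Outside these three events, $(\bar m,\bar s)\in\mathcal T$. Optional stopping, $h\ge0$ and (7) yield
$$\eta+3\gamma\ge(1-3\gamma)(1-\eta-3\gamma)\ge1-\eta-6\gamma.$$
This contradicts the choice of $\gamma$, so some $b\in\mathcal R$ is a trap.

Querying $o$ leaves the belief unchanged. Therefore $\mathbb E_o[V_{L-1}(b')]=V_{L-1}(b)\le h(b)$, and $o$ is the unique choice at $b$. This proves (a).

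*Nonsingular priors.* If $h$ is continuous, bounded convergence makes each $V_j$, and each $\mathbb E_a[V_j(b')]$, continuous on beliefs with $\sigma_x>0$ for $x\ne o$. PoM is continuous at the trap $\mathcal N(\mu,\Sigma)$ because its maximizer is almost surely unique. So the trap has a neighborhood in which $o$ is the unique choice and $\max_xp_x<\epsilon$.

Start from $\mathcal N(\mu,\Sigma+\zeta I)$. Queries of $o$ change only $\mu_o$ and $\sigma_o$, and $\sigma_o^2\le\zeta$. By Doob's inequality, $\mu_o$ ever moves by more than $\zeta^{1/4}$ with probability at most $\zeta^{1/2}$. For small $\zeta$, the posterior therefore stays in the neighborhood forever with probability at least $1-\epsilon$. ∎

#### Proof of Proposition 2

(a) Couple the two distributions so that they differ with probability at most $\tau$. Fano's inequality bounds both conditional entropies by $\ln2+\tau\ln n$.

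(b) By Lemma 1 we may assume positive variances. The probability that $\tilde F_x$ is maximal and exceeds $\kappa^*$ is at most $\min(\tilde p_x,q_x)$. Summing over $x$ gives
$$1-d_{TV}(q,\tilde p)\ge1-\prod_x(1-q_x)\ge1-1/e.$$

(c) We exhibit two distributions within distance $1/2$ of $\tilde p$.

For the first, retain mass $1/2$ of $\tilde p$ on its $\lceil n/2\rceil$ largest entries, and move the rest to the largest entry. The entropy is at most $h_-:=\ln2+\frac12\ln(n/2)$.

The second has entries $\frac12\tilde p_x+\frac{1-\tilde p_x}{2(n-1)}$. Its entropy is concave in $\tilde p$, so it is at least its value at a point mass, $h_+:=\ln2+\frac12\ln(n-1)>h_-$.

Let $\hat p$ be the first point on the segment between them with
$$H[\hat p]=h_-+(h_+-h_-)\frac{\|\sigma\|^2}{1+\|\sigma\|^2}.$$
By convexity, $d_{TV}(\hat p,\tilde p)\le1/2$. Entropy Search now maximizes the decrease of $\operatorname{tr}\Sigma$. This decrease is at least $\max_x\sigma_x^4/(1+\sigma_x^2)$ and is summable over time, so $\Sigma\to0$. Hence the data determine $F$, and Lévy's zero–one law gives consistency. ∎

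#### Proof of Proposition 3

(a) At $\zeta=0$ we have $q=(0,\frac12,\frac12)$ and $G_1=0$. After a query of arm 2, the posterior probability that $F_2>0$ is $U=\Phi(Z)$, which is uniform on $[0,1]$.

If $U\le\frac12$, then $q'=(\frac12-U,U,\frac12)$, with entropy $\ln2+\frac12H_2(2U)$. If $U>\frac12$, the threshold rises. Then $q_1'=0$ and $\frac12\le q_2'\le U$, so $H[q']\ge H_2(U)$. Since $\int_0^1H_2=\frac12$,
$$\mathbb E_2H[q']\ge\tfrac12\ln2+\tfrac18+\tfrac14.$$
Thus $G_2=G_3\le\frac12\ln2-\frac38$. The claim for small $\zeta$ follows from Lemma 1 and Doob's inequality, as in Proposition 1(b).

(b) Consider independent beliefs in which two arms are $\mathcal N(0,1)$, one arm has $|\mu_x|,\sigma_x\le\zeta$, and the others have $\mu_x\le-1/\zeta$ and $\sigma_x\le1$. By Lemma 1 and bounded convergence, as $\zeta\to0$ the gains of the two standard arms tend to the negative value in (a), and all other gains tend to zero. Fix $\zeta$ so small that the two standard arms are not queried at any such belief.

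The arms are i.i.d. We may therefore generate $n$ independent sequences of posterior means in advance, and assign the $i$-th sequence to the $i$-th distinct arm queried. Let $D_j$ be the constant of Lemma 2 for $\sigma_y=(j+1)^{-1/2}$, and fix an integer $J\ge8/\zeta^2$. Consider the following event:

- The first $n-3$ sequences stay below $-1/\zeta$ from their first observation on.
- Sequence $n-2$ exceeds $D_j$ after $j$ observations, for $1\le j<J$, and lies in $[-\zeta,\zeta]$ for all $j\ge J$.

This event has positive probability. Indeed, each finite initial segment of a sequence has a positive density. After $j$ observations the sequence is a martingale with remaining variance $1/(j+1)$, so Doob's inequality controls its tail.

On this event, suppose that an $(n-2)$-th distinct arm is ever queried. Lemma 2 forces $J$ consecutive queries of it. From then on the belief has the form above, so the last two arms are never queried. If no such arm exists, at least three arms are never queried.

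Arms that are never queried have equal and positive limiting PoM. Hence no PoM tends to $1$. ∎

#### Proof of Proposition 4

Let $K:=n-1$, $c:=2500/K^2$ and $N_a:=\sigma_a^{-2}$, so that $\sum_aN_a=t+n$. Throughout, $x$ and $y$ range over arms other than $1$. We have
$$1-p_1\ge\max_x\Phi\Big(-\frac{\mu_1-\mu_x}{\sqrt{1/N_1+1/N_x}}\Big).$$
If some $N_a$ stays bounded, this gives $\Gamma=0$. Otherwise $\mu\to f$, and $-\ln(1-p_1)\le(\frac12+o(1))\min_aN_a$.

It therefore suffices to show that the event "$\min_aN_a\ge ct$ for all large $t$" is null. We work on this event and derive a contradiction almost surely.

*Location of the threshold.* Put
$$d_1:=\mu_1-\kappa^*,\quad d_x:=\kappa^*-\mu_x,\quad z_a:=d_a\sqrt{N_a},\quad Q:=1-q_1,\quad w_x:=q_x/Q.$$
Normalization reads $Q=\Phi(-z_1)=\sum_x\Phi(-z_x)$. Comparing $\kappa^*$ with $1/2$ shows that $Q\to0$, so $z_x\ge z_1\to\infty$. Moreover, $z_x/z_1\to1$ along any times at which $w_x$ is bounded away from zero.

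Apply this to the $x$ with largest $w_x$. Since $d_1+d_x\to1$,
$$d_1=\frac{\sqrt{N_x}}{\sqrt{N_1}+\sqrt{N_x}}+o(1).$$
Both $d_1$ and $1-d_1$ are thus at least $\sqrt{c/2}-o(1)$. Hence eventually $35/K\le d_a\le1$ for every $a$.

*Only heavy challengers are queried.* Every sequence of times has a subsequence satisfying the hypotheses of Lemma 3. It follows that $G_1>0$ eventually. If $G_x\ge G_1$ along such a subsequence, Lemma 3 gives $\lim w_x^2\ge\lim d_1^2/6$. So in all late non-exceptional rounds, a query of $x$ requires
$$w_x\ge d_1/3>11/K.\tag{8}$$
In those rounds $z_x\sim z_1\le z_y$, which gives $N_x\le(1+o(1))N_y$. Between them, $N_x$ grows only through the $o(t)$ exceptional rounds. Therefore $N_x/N_y\to1$ for all $x,y$.

*A potential.* Let $\ell_x:=-z_x^2/2$, and define
$$\Psi:=2\ln\sum_xe^{\ell_x/2}-\frac1K\sum_x\ell_x\ \ge0,\qquad \pi_x:=\frac{e^{\ell_x/2}}{\sum_ye^{\ell_y/2}}.$$
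The function $\Psi$ is Lipschitz in $\ell$ and invariant under a common shift of all $\ell_x$. Since $z_x/z_y\to1$, Mills' ratio gives $\pi_x\sim\sqrt{w_x}/\sum_y\sqrt{w_y}\ge\sqrt{w_x/K}$. So (8) eventually implies $\pi_x\ge3/K$.

Let $\xi$ be the noise of the next observation. With the threshold held fixed, a query of $x$ changes $\ell_x$ by
$$d_x\xi-d_x^2/2+o(1)(1+\xi^2).$$

Any query changes the score $z_a$ of its arm by $O((1+|\xi|)/\sqrt t)$. Every score is affine in the threshold, with slope of magnitude at least $\sqrt{ct}$. By monotonicity of (2), the threshold moves by $\Delta\kappa=O((1+|\xi|)/t)$.

This move changes each $\ell_y$ by $-N_yd_y\Delta\kappa+O((1+\xi^2)/t)$. Because $N_xd_x-N_yd_y=o(t)$, it is a common shift up to an error $o(1)(1+\xi^2)$.

Using $\ln(1+u)\le u$, the increment of $\Psi$ is thus at most $D+o(1)(1+\xi^2)$. Here $D:=0$ for a query of arm 1, and for a query of $x$,
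$$D:=2\pi_x\big(e^{d_x\xi/2-d_x^2/4}-1\big)-\frac{d_x\xi-d_x^2/2}{K}.$$
In this definition we clip $d_x$ to $[0,1]$, which on our event affects finitely many rounds. Then $D$ has uniformly bounded conditional mean and variance. In a late non-exceptional query of $x$, its conditional mean is
$$-2\pi_x\big(1-e^{-d_x^2/8}\big)+\frac{d_x^2}{2K}\le-\frac6K\cdot\frac{d_x^2}{10}+\frac{d_x^2}{2K}=-\frac{d_x^2}{10K}.$$
There are at least $ct-o(t)$ such rounds, and $d_x\ge35/K$ in each. The exceptional rounds contribute $o(t)$. By the strong laws for martingales and for $\xi^2$, so do the fluctuations and the error terms. Hence $\Psi\to-\infty$, contradicting $\Psi\ge0$. ∎

#### Proof of Proposition 5

By (4), $\mathbb E_a[u_x']=u_xe^{-\alpha\lambda_{a,x}}$, where
$$\lambda_{a,x}:=\frac1{2\alpha}\ln\Big(1+\frac{\alpha v_x}{s_x'}\Big)+\frac{\Delta_x^2(r_x-\alpha v_x)}{2s_x(s_x'+\alpha v_x)}\ge0.\tag{9}$$
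The search maximizes $O_a:=\sum_{x\ne y}u_x(1-e^{-\alpha\lambda_{a,x}})$. Let $T_a$ count the queries of $a$.

*The covariance vanishes.* In both settings of the proposition, the belief converges almost surely. In the limit, every pair $x\ne y$ with $\sigma_x+\sigma_y>0$ satisfies
$$(\mu_x-\mu_y)^2+\operatorname{Var}(F_x-F_y)>0.\tag{10}$$
For $F$ drawn from the prior, this follows from martingale convergence and Assumption 1. For fixed $f$ and a nonsingular prior, the sample means converge, and the limiting belief is nonsingular on the arms that are queried finitely often.

Suppose that some arm $z$ has positive limiting variance. For each possible leader $y$, choose $x\ne y$ with $z\in\{x,y\}$. Then $u_x\to1$. By (10), one of two cases holds:

- The limit of $\Delta_x$ is nonzero. Then the second term of (9) is bounded away from zero for $a=z$.
- The limit of $\operatorname{Var}(F_x-F_y)$ is positive. Then $v_x$, and hence the first term of (9), is bounded away from zero for some $a\in\{x,y\}$.

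In both cases, $\max_aO_a\ge c\,\alpha_t$ eventually, for some $c>0$.

On the other hand, Cauchy–Schwarz in (1) gives $r_x/s_x'\le\sigma_a^2$. Hence $\alpha\lambda_{a,x}\le\sigma_a^2(\alpha+\ln(1/u_x))$, and $O_a\le n\sigma_a^2\le n/T_a$. An arm is therefore queried at a late time $t$ only if $T_a\le n/(c\,\alpha_t)$. All counts would be $O(t^{2/3})$, although they sum to $t$.

So $\Sigma\to0$, and consistency follows from Lévy's zero–one law.

*The exponent.* Let the prior $\mathcal N(\mu^{(0)},\Sigma^{(0)})$ be nonsingular, and let arm 1 maximize $f$. Since $\Sigma\to0$, all $T_a\to\infty$. Let $B:=\mathrm{diag}(1/T_a)$, and let $\bar Y$ be the vector of sample means. Then
$$\Sigma=B-B(\Sigma^{(0)}+B)^{-1}B,\qquad \mu=\bar Y-B(\Sigma^{(0)}+B)^{-1}(\bar Y-\mu^{(0)}).$$
Together with the law of the iterated logarithm, this gives
$$\Sigma_{xa}=\frac{\mathbb 1_{x=a}}{T_a}+O\Big(\frac1{T_xT_a}\Big),\qquad \mu_a-f_a=O\Big(\sqrt{\frac{\ln t}{T_a}}\Big).\tag{11}$$
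In particular, the leader is eventually arm 1. For $x\ne1$, define
$$g_x:=\frac{(f_1-f_x)^2}{2s_x},\qquad \bar\lambda_{a,x}:=\mathbb 1_{a\in\{1,x\}}\frac{(f_1-f_x)^2}{2}\Big(\frac{\sigma_a^2}{s_x}\Big)^2,$$
and let $\pi$ be the distribution with $\pi_x\propto e^{-\alpha_tg_x}$.

By (11), $\lambda_{a,x}=\bar\lambda_{a,x}+o(1)$, and a query of $a$ increases $g_x$ by $\bar\lambda_{a,x}+o(1)$. Also $u_x=e^{-\alpha_tg_x+o(1)}$, because $\alpha_t\sqrt{t\ln t}\to0$. The queried arm therefore maximizes $\sum_x\pi_x\bar\lambda_{a,x}$ up to $o(1)$.

Let $\omega$ attain (3). Since $\sigma_1^2/s_x+\sigma_x^2/s_x=1$, Cauchy–Schwarz gives, for every $x$,
$$\sum_a\omega_a\bar\lambda_{a,x}\ge\frac{(f_1-f_x)^2}{2(1/\omega_1+1/\omega_x)}\ge\Gamma^*(f).$$
The queried arm thus satisfies $\sum_x\pi_x\bar\lambda_{a,x}\ge\Gamma^*(f)-o(1)$.

Now consider the soft minimum
$$S_t:=-\frac1{\alpha_t}\ln\Big(\frac1{n-1}\sum_{x\ne1}e^{-\alpha_tg_x}\Big).$$
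The increments of $g_x$ are bounded and $\alpha_t\to0$. So with $\alpha_t$ held fixed, the query increases $S_t$ by at least $\Gamma^*(f)-o(1)$. Lowering $\alpha_t$ to $\alpha_{t+1}$ cannot decrease it, by the power mean inequality. Since $\min_xg_x\ge S_t-\ln(n)/\alpha_t$, we obtain $\liminf\min_xg_x/t\ge\Gamma^*(f)$.

Finally, (11) gives $\operatorname{Var}(F_1-F_x)\sim s_x\sim1/T_1+1/T_x$. As $1-p_1$ lies between the maximum and the sum of the probabilities $\mathbb P[F_x>F_1]$, we have $-\ln(1-p_1)\sim\min_xg_x$. This proves $\Gamma\ge\Gamma^*(f)$. The reverse inequality follows by taking $\omega_a=T_a/t$ in (3). ∎

### A.2 Lemmas

**Lemma 1 (Continuity).** *Both $\tilde p$ and F-LITE are continuous on $\mathcal M$. If further arms are added whose means tend to $-\infty$ with bounded variances, their F-LITE mass vanishes, and the limit on the original arms is unchanged.*

*Proof.* Continuity of $\tilde p$ follows from weak convergence, because ties have probability zero.

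Along a convergent sequence in $\mathcal M$, at least two variances stay bounded away from zero. The total mass in (2) thus exceeds $1$ at a very low threshold and is below $1$ at a very high one. So the thresholds are bounded, and the mass of the added arms vanishes. Let $\kappa$ be a limit point of the thresholds.

If all limiting variances are positive, $\kappa$ solves (2). If $\sigma_o\to0$, the other arms have limiting total mass in $(0,1]$. This forces $\kappa\ge\kappa_{-o}$ and $\kappa\ge\mu_o$. If $\kappa>\mu_o$, then $q_o\to0$, and so $\kappa=\kappa_{-o}$. Hence $\kappa=\max(\mu_o,\kappa_{-o})$. ∎

**Lemma 2 (A distant leader is queried again).** *For every $n\ge3$ and $\sigma_y>0$ there is $D$ with the following property. Suppose that an independent belief has $\mu_y\ge D$, that all other arms have $\mu_x\le0$ and $0<\sigma_x\le1$, and that two of them are $\mathcal N(0,1)$. Then Entropy Search with F-LITE queries $y$.*

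*Proof.* Let $z:=\mu_y/(1+\sigma_y)>0$ and $Q:=1-q_y=\Phi((\kappa^*-\mu_y)/\sigma_y)$. We claim that
$$\Phi(-z)\le Q\le n\Phi(-z),\tag{12}$$
even if only one of the other arms is standard. If $\kappa^*\ge z$, the formula for $Q$ gives the lower bound, and $q_x\le\Phi(-z)$ for $x\ne y$ gives the upper bound. If $\kappa^*\le z$, the standard arm gives the lower bound, and the formula for $Q$ gives the upper bound.

After a query of $x\ne y$, the mean $\mu_x$ decreases with probability $1/2$, and then (12) still holds. By (5), for large $\mu_y$,
$$\mathbb E_xH[q']\ge\tfrac12\Phi\Big(-\frac{\mu_y}{1+\sigma_y}\Big).$$

For a query of $y$, (5) gives $H[q']\le C(Q')^\beta$ for any fixed $\beta\in(0,1)$, where $C$ depends on $n$ and $\beta$. The new mean is $\mu_y'\sim\mathcal N(\mu_y,\sigma_y^2-\sigma_y'^2)$. Using (12) and (6) on $\{\mu_y'>0\}$, and the Gaussian tail bound on its complement,
$$\mathbb E_yH[q']\le C'e^{-\mu_y^2/(2\nu)},\qquad \nu:=\frac{(1+\sigma_y')^2}{\beta}+\sigma_y^2-\sigma_y'^2.$$
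At $\beta=1$, $\nu$ equals $(1+\sigma_y)^2-2(\sigma_y-\sigma_y')$. So $\nu<(1+\sigma_y)^2$ for $\beta$ close to $1$. For large $\mu_y$, querying $y$ therefore gives strictly smaller expected entropy than any other query. ∎

**Lemma 3 (Asymptotic gains of F-LITE).** *Consider a sequence of independent beliefs with $\mu\to(1,0,\dots,0)$, whose precisions $N_a$ tend to infinity with bounded ratios. Let $Q:=1-q_1$. Suppose that $\kappa^*\to d\in(0,1)$ and that $q_x/Q\to w_x$ for $x\ne1$. Put $\bar d:=1-d$. Then*
$$\liminf\frac{G_1}{H[q]}\ge\frac{\bar d^3d}{3},\qquad \limsup\frac{G_x}{H[q]}\le2\bar d\,d^2w_x^2.$$

*Proof.* Let $z_a:=|\mu_a-\kappa^*|\sqrt{N_a}$. These scores tend to infinity with bounded ratios, and $z_x/z_1\to1$ whenever $w_x>0$.

Fix $Z$ in (1). At the old threshold, a query of arm 1 changes $z_1^2$ by $\bar d^2+2\bar dZ+o(1)$. A query of $x$ changes $z_x^2$ by $d^2-2dZ+o(1)$. By Mills' ratio, the tail $\Phi(-z_a)$ of the queried arm is asymptotically multiplied by
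$$\Lambda_1:=e^{-\bar dZ-\bar d^2/2}\qquad\text{or}\qquad\Lambda_x:=e^{dZ-d^2/2},$$
respectively. Set $\Lambda_a:=1$ for the arms that are not queried.

Moving the threshold by $u/z_1^2$, for fixed $u$, asymptotically multiplies the tail of arm 1 by $e^{u/\bar d}$. It multiplies the tail of $x$ by $e^{-u/d}$ if $w_x>0$, and by a bounded factor otherwise. Divided by $Q$, the normalization equation thus converges to
$$\Lambda_1e^{u/\bar d}=e^{-u/d}\sum_{x\ne1}w_x\Lambda_x.$$
Its two sides are monotone in opposite directions, so the root converges. Solving for it gives
$$\frac{Q'}{Q}\to\Lambda_1^{\bar d}\Big(\sum_{x\ne1}w_x\Lambda_x\Big)^d.\tag{13}$$
By (5), $H[q]\sim Q\ln(1/Q)$, so $H[q']/H[q]$ has the same limit.

*Querying $x\ne1$.* For $r>-1$, the weighted geometric–harmonic mean inequality gives
$$(1+r)^d\ge\frac{1+r}{1+\bar dr}\ge1+dr-\bar dr^2.$$
Take $r=w_x(\Lambda_x-1)$. It has mean zero and variance $w_x^2(e^{d^2}-1)\le2d^2w_x^2$. Fatou's lemma now gives the bound on $G_x$.

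*Querying arm 1.* Let $P$ be the new posterior probability that $F_1$ lies below the old threshold. If the threshold rises, then $Q'\le Q$, and otherwise $Q'\le P$. Hence $Q'/Q\le1+P/Q$.

The variables $P/Q$ have mean $1$ and converge pointwise to $\Lambda_1$, which also has mean $1$. Generalized dominated convergence and (13) give
$$\mathbb E_1[Q']/Q\to\mathbb E\,\Lambda_1^{\bar d}=e^{-\bar d^3d/2}.$$
The upper bound in (5) is concave in $Q$, so Jensen's inequality yields $\limsup\mathbb E_1H[q']/H[q]\le e^{-\bar d^3d/2}$. Finally, $1-e^{-r/2}\ge r/3$ for $r\in[0,1]$, which gives the bound on $G_1$. ∎
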